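# Pooling Depth in Convex Potential Flows: Exchangeable Distributions with One Layer per Latent Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex potential flow (CP-Flow) models a density through the gradient of a convex network. To model point clouds, one shares weights across points and lets the points communicate by pooling. An unconstrained set network needs only one pooling layer. We determine, up to logarithmic factors, how many a convex one needs. For large clouds drawn from a mixture of $2^M$ shapes, $L$ mean poolings suffice for a KL loss of $O(M/L)$ per point. Conversely, in every dimension $d\ge2$, there is a mixture governed by $M$ bits and one scalar on which the loss stays above a constant unless $L\gtrsim M/\log M$. We also show that the worst-case error in approximating a symmetric convex potential is of order $L^{-\min(1/2,\,2/d)}$, with a logarithmic gap only when $d=4$. This is the error of empirical optimal transport with $L$ samples. Both lower bounds hold for any width, any tensor order, and any amount of convex computation between poolings.

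## 1 Introduction

Many data sets consist of unordered collections, such as points on a surface or particles in a box. A normalizing flow for such data should commute with permutations of the points. The CP-Flow of Huang et al. (2021) is a natural candidate: it is the gradient of a convex potential, so it is equivariant whenever the potential is invariant. Those authors prove that a single block is distributionally universal, and suggest adding symmetry in the manner of Deep Sets (Zaheer et al., 2017).

This raises a question: *how many times must the points communicate?* Without convexity, once is enough (Zaheer et al., 2017; Segol & Lipman, 2020).

To see what convexity changes, take $n$ numbers and try to compute their maximum. The usual recipe averages exponentials and takes a logarithm, but an input-convex network has no concave activation. It can instead start from the mean and repeat
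$$t\leftarrow \frac1n\sum_{i=1}^n\max(x_i,t).$$
After $L$ averages, $t$ is the expected reward of an optimal gambler who sees $L$ random entries in turn and must stop at one of them. Each pooling reads the entire cloud, yet contributes only one draw.

In this work, we show that this behavior is intrinsic. On the positive side, $L$ poolings turn any convex potential model of $L$ points into an equally good model of arbitrarily large clouds. On the negative side, we prove a comparison inequality obeyed by every convex network with $L$ poolings. It prevents the network from correcting certain density fluctuations that $L$ samples would not reveal, even though a single wide pooling can measure them.

## 2 Background: Exchangeable Data and Optimal Transport

We write $\gamma$ for the standard Gaussian in any dimension. A cloud $x\in(\mathbb R^d)^n$ has empirical measure $\mu_x$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

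**Exchangeable data.** Draw a random density $\rho$ on $\mathbb R^d$, the *shape*, and then draw $n$ independent points from it. The law of the cloud, and the information it carries about the shape, are
$$P_n=\mathbb E\,\rho^{\otimes n},\qquad I_n=\mathbb E\,\mathrm{KL}(\rho^{\otimes n}\|P_n).$$
For every density $q$,
$$\mathbb E\,\mathrm{KL}(\rho^{\otimes n}\|q)=I_n+\mathrm{KL}(P_n\|q).\tag{1}$$
If there are at most $2^M$ shapes, then $I_n\le M\log2$.

**Optimal transport.** Between two densities $p,q$ with finite second moments there is a transport map $\nabla G$ with $G$ convex (Brenier, 1991). It satisfies $p=q(\nabla G)\det\nabla^2G$ at $p$-almost every point, with the Hessian in Alexandrov's sense (McCann, 1997). We also use the maximal correlation
$$\mathrm{MC}(\mu,\nu)=\max_{X\sim\mu,\,Y\sim\nu}\mathbb E[X\cdot Y]=\tfrac12\Big(\int|u|^2d\mu+\int|u|^2d\nu-W_2^2(\mu,\nu)\Big).$$

Let $r_d(k)=k^{-\min(1/2,\,2/d)}$ for $d\ne4$, and $r_4(k)=k^{-1/2}\log(1+k)$. If $\hat\nu_k$ is the empirical measure of $k$ independent samples from a law $\nu$ on the ball of radius 2, then (Fournier & Guillin, 2015, Theorem 1)
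$$\mathbb E\,W_2^2(\hat\nu_k,\nu)\le C\,r_d(k).\tag{2}$$

## 3 Equivariant Convex Potential Flows

We first define the networks (3.1), then give two constructions (3.2) and relate them to earlier work (3.3).

### 3.1 Modeling

A *feature of order $k$* is a function $f(u;\mu)$ of $k$ points $u\in(\mathbb R^d)^k$ and a probability measure $\mu$. Evaluated on all $k$-tuples of a cloud, it is one channel of a tensor of order $k$.

**Definition 1.** A *convex set network* is a feature $F(\mu)$ of order zero, built with finitely many of the following operations.

- **Local map:** $f(u;\mu)=\varphi\big(u,f_1(u^{(1)};\mu),\dots,f_r(u^{(r)};\mu)\big)$, where $r\ge0$ and each $u^{(i)}$ is a list of entries of $u$. The function $\varphi$ is jointly convex, has polynomial growth, and is non-decreasing in its last $r$ arguments.
- **Mean pooling:** $f(u;\mu)=\int f_1(u,v;\mu)\,d\mu(v)$, where $v\in\mathbb R^d$.
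- **Max pooling:** $f(u;\mu)=\max_{v\in\operatorname{supp}\mu}f_1(u,v;\mu)$.

Its *pooling depth* is the largest number of mean poolings along a path of the computation.

Local maps and max poolings are free, and an average over pairs counts as two poolings. A local map can be an input-convex network of any size (Amos et al., 2017), with or without maxout units (Hertrich & Loho, 2024). We evaluate networks only on measures with all moments finite, and with finite support when max pooling is present.

**The flow.** The potential $\Phi_n(x)=nF(\mu_x)$ is convex and permutation invariant. We call $F$ *smooth* if it has no max pooling, its local maps are $C^2$ with polynomially bounded derivatives, and every $\Phi_n$ is strongly convex. It then defines an equivariant CP-Flow with density
$$q_n(x)=\gamma(\nabla\Phi_n(x))\det\nabla^2\Phi_n(x).$$

### 3.2 Two ways to spend $L$ poolings

**Averaging a small model.** Given a convex potential $G$ on $L$ points, set
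$$F(\mu)=\frac1L\int G\,d\mu^{\otimes L}.\tag{3}$$

**Online matching.** Given $y_1,\dots,y_L\in\mathbb R^d$, set $V_{y,\emptyset}=0$ and, for nonempty $S\subseteq[L]$,
$$V_{y,S}(\mu)=\int\max_{j\in S}\Big\{\frac{u\cdot y_j}{L}+V_{y,S\setminus\{j\}}(\mu)\Big\}\,d\mu(u).\tag{4}$$
Then $V_y:=V_{y,[L]}$ is the optimal expected reward for assigning $L$ arrivals from $\mu$, one at a time, to distinct $y_j$. It has pooling depth $L$ and uses only features of order at most one, as Deep Sets does.

### 3.3 Connection to earlier work

**Set networks.** Unconstrained set networks are universal with one pooling, and their approximation rates are comparable to those of generic networks (Siegel et al., 2026). For other groups, higher tensor order can supply missing expressivity (Maron et al., 2019). Our lower bounds survive at every order.

**Depth lower bounds.** Bakaev et al. (2025) prove depth lower bounds for exact representation by input-convex ReLU networks without weight sharing. Koehler et al. (2021) bound the depth of flows under restrictions on parameter count and Lipschitz constants. We allow approximation, impose neither restriction, and charge only for mean pooling.

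**Transport and matching.** Summing Brenier potentials over projections, as in (3), is the device of Barthe (1998). Our analysis of (4) uses the Fair-Bias policy of Gupta et al. (2019), and Chen et al. (2023) obtain related rates for online matching with inner-product rewards. Representing symmetric convex functions by maximal correlations is standard in risk theory (Ekeland et al., 2012).

**Statistics.** The rate $r_d$ governs the plug-in estimator of $W_2^2$ (Chizat et al., 2020), and our hard instances are hypercubes in the style of Assouad (1983). Statistical lower bounds do not apply directly, since our networks see all of $\mu$. Appendix B supplies the missing step.

## 4 Theoretical Analyses

We would like to know (1) how much pooling depth a good likelihood requires, and (2) how well a given depth approximates potentials. All proofs are in the appendices.

For (1), construction (3) shows that the information in the shape is enough to pay for the depth.

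**Theorem 1 (Sufficiency).** *Suppose $\mathbb E\,\mathrm{KL}(\rho\|\gamma)<\infty$. For every $L\ge1$ and $\epsilon>0$, there is a smooth network of pooling depth $L$ such that*
$$\limsup_{n\to\infty}\frac1n\mathrm{KL}(P_n\|q_n)\le\frac{I_L}{L}+\epsilon.$$

For a mixture of $2^M$ shapes, the bound is at most $M\log2/L+\epsilon$, however rough the shapes are. One might hope to process the $M$ bits in parallel with a wider network. The next theorem rules this out.

**Theorem 2 (Necessity).** *Let $d\ge2$ and $M=k^d$ with an integer $k\ge C$. There is a random smooth positive density $\rho$, with $I_n\le C(M+\log n)$ for all $n$, such that every smooth network of pooling depth $L\le cM/\log M$ satisfies*
$$\liminf_{n\to\infty}\frac1n\mathrm{KL}(P_n\|q_n)\ge c.$$

On these data, the depth needed for any sufficiently small fixed loss is therefore of order $M$, up to a factor $\log M$.

**N.B.** In both theorems the weights are arbitrary but fixed as $n$ grows. Our proof of Theorem 2 needs $d\ge2$. On the line, the gradient of the convex interaction $\sum_{i,j}|x_i-x_j|$ already computes all ranks.

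For (2), let $\mathcal G_n$ be the set of permutation-invariant convex functions on $(\mathbb R^d)^n$ such that $|G(x)-G(x')|\le\frac1n\sum_i|x_i-x_i'|$. Define
$$\mathcal E(n,L)=\sup_{G\in\mathcal G_n}\ \inf_F\ \max_{|x_1|,\dots,|x_n|\le1}|F(\mu_x)-G(x)|,$$
where $F$ ranges over all convex set networks of pooling depth at most $L$. Here $F$ may depend on $n$ and may use max pooling.

**Theorem 3 (Approximation rate).** *For all $L\ge1$ and $n\ge CL$,*
$$c\,L^{-\min(1/2,\,2/d)}\le\mathcal E(n,L)\le C\,r_d(L).$$
*The upper bound holds for every $n$. It is attained with features of order at most one and no max pooling, by a network in which only the last layer's biases depend on $G$ and $n$.*

The two bounds match for $d\neq4$. Thus Deep Sets with maxout units is already rate optimal, and neither higher-order tensors nor unlimited max pooling improves the rate.

## 5 Conclusion

Convexity makes repeated communication necessary in a set network. In the worst case, a mean pooling is worth about one sample for approximating a potential, and about one latent bit for fitting a density.

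Our results concern a single flow block whose averages run over all points. The upper bounds are statements about expressivity: Theorem 1 uses tensors of order $L$, and Theorem 3 uses $\exp(O(dL\log L))$ channels. We leave open whether order-one features achieve Theorem 1, whether the logarithm in Theorem 2 is needed, and how much can be saved by composing blocks.

## A Sufficiency Proof

The hypothesis makes all second moments and entropies below finite. For a potential $G$ on $\mathbb R^{Ld}$, write $q_G=\gamma(\nabla G)\det\nabla^2G$.

**A smooth model of $L$ points.** We first make $\mathrm{KL}(P_L\|q_G)\le\epsilon$ with a smooth $G$ whose Hessian is bounded above and below. Let $G_0$ be the Brenier potential from $P_L$ to $\gamma$. Put
$$G_R(x)=\inf_y\{G_0(y)+R|x-y|\},\qquad G=G_R*k_s+\tfrac\alpha2|x|^2,$$
where $k_s$ is a mollifier. Since $G_R$ is convex and Lipschitz for large $R$, the function $G$ has the required regularity.

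Let $s\to0$ and then $R\to\infty$. At $P_L$-almost every point, $\nabla G\to\nabla G_0+\alpha x$ and $\nabla^2G\to\nabla^2G_0+\alpha I$. The gradients converge in $L^2(P_L)$, because $|\nabla G_R|\le\min(R,|\nabla G_0|)$. The log-determinants are at least $Ld\log\alpha$, so Fatou's lemma applies to them. The lower limit of $\mathbb E_{P_L}\log q_G$ is therefore at least
$$\mathbb E_{P_L}\big[\log\gamma(\nabla G_0+\alpha x)+\log\det\nabla^2G_0\big].$$
As $\alpha\to0$, this tends to $\int P_L\log P_L$ by McCann's identity. This gives the desired $G$.

**From $L$ points to $n$ points.** Use the network (3). For $\mathbf i\in[n]^L$, let $\Pi_{\mathbf i}x=(x_{i_1},\dots,x_{i_L})$, and put $w=n^{1-L}/L$. Then $\Phi_n=w\sum_{\mathbf i}G\circ\Pi_{\mathbf i}$, and $Ux=(\sqrt w\,\Pi_{\mathbf i}x)_{\mathbf i}$ is an isometry. If $H$ is block diagonal with blocks $H_{\mathbf i}=\nabla^2G(\Pi_{\mathbf i}x)$, then
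$$|\nabla\Phi_n|^2\le w\sum_{\mathbf i}|\nabla G(\Pi_{\mathbf i}x)|^2,\qquad\nabla^2\Phi_n=U^\top HU\succeq\alpha I.$$
Jensen's inequality gives $\log(e^\top U^\top HUe)\ge e^\top U^\top(\log H)Ue$ for each unit vector $e$. Summing over an eigenbasis of $U^\top HU$,
$$\log\det\nabla^2\Phi_n\ge w\sum_{\mathbf i}\operatorname{tr}\big(\Pi_{\mathbf i}\Pi_{\mathbf i}^\top\log H_{\mathbf i}\big).$$

If $\mathbf i$ has distinct entries, the trace equals $\log\det H_{\mathbf i}$, and $\Pi_{\mathbf i}x\sim P_L$ under $P_n$. The other tuples have total weight at most $L$, and their terms have bounded expectation. Hence
$$\mathbb E_{P_n}\log q_n\ge\frac nL\,\mathbb E_{P_L}\log q_G-O(1),$$
where $O(1)$ is bounded in $n$. Using (1) twice,
$$\mathrm{KL}(P_n\|q_n)\le\mathbb E\,\mathrm{KL}(\rho^{\otimes n}\|q_n)\le\frac nL\,\mathbb E\,\mathrm{KL}(\rho^{\otimes L}\|q_G)+O(1)\le\frac nL(I_L+\epsilon)+O(1).\qquad\square$$

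## B A Comparison Inequality

**Notation:** We write $\mu^{[\lambda]}$ for the law of $\lambda X$ when $X\sim\mu$. We write $\nu\preceq\nu'$ if $\int g\,d\nu\le\int g\,d\nu'$ for all convex $g$. Lipschitz test functions suffice, and so do smooth Lipschitz ones.

Let $\mathcal K$ be the set of Lipschitz convex $g\ge0$ with $g(0)=0$. For centered measures it suffices to test on $\mathcal K$. If $g\in\mathcal K$, then $g(\lambda u)\le\lambda g(u)$ for $0\le\lambda\le1$, and the reverse holds for $\lambda\ge1$.

Three facts follow by induction over Definition 1.

- **(F1)** The map $(u,\lambda)\mapsto f(u;\mu^{[\lambda]})$ is convex.
- **(F2)** If $\mu\preceq\mu'$, then $f(u;\mu)\le f(u;\mu')$.
- **(F3)** Without max pooling, there is a $p$ such that $f$ is continuous in $(u,\mu)$ for $W_p$ and is bounded by a multiple of $1+|u|^p+\int|v|^pd\mu$. Consequently, if $\mu$ has all moments and $x\sim\mu^{\otimes n}$, then $\mathbb EF(\mu_x)\to F(\mu)$.

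### B.1 Linearizing a network

Fix a base measure $\mu$. We consider only measures $\mu'$ with $\operatorname{supp}\mu\subseteq\operatorname{conv}\operatorname{supp}\mu'$. Call a process $(X_t,Y_t)_{t\le L}$ *admissible for $\mu'$* if it has all moments, each $X_t$ lies in $\operatorname{supp}\mu$, and the law of $Y_t$ given the earlier pairs is $\preceq\mu'$. The last condition may be checked after conditioning on more information, because it is preserved by mixtures.

**Proposition 1.** *If $F$ has pooling depth at most $L$, there are affine functions $\Lambda_x$ on $(\mathbb R^d)^L$, indexed by $x\in(\operatorname{supp}\mu)^L$, such that*
$$F(\mu')\ge\mathbb E\,\Lambda_X(Y)$$
*for every process admissible for $\mu'$. Equality holds when $\mu'=\mu$ and $Y=X\sim\mu^{\otimes L}$.*

*Proof.* For each feature $f$ and each tuple $u$ of points of $\operatorname{supp}\mu$, we construct affine functions satisfying
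$$f(u';\mu')\ge\mathbb E\,\Lambda^{f,u}_X(u',Y)\quad\text{for all }u',$$
with equality in the stated case when $u'=u$. A feature of depth $\ell$ uses only the first $\ell$ steps of the process.

For a local map, let $(a,b)$ be the least-norm subgradient of $\varphi$ at its arguments for $(u;\mu)$. Monotonicity gives $b\ge0$, so we may take
$$\Lambda^{f,u}_x(u',y)=f(u;\mu)+a\cdot(u'-u)+\sum_ib_i\Big(\Lambda^{f_i,u^{(i)}}_x(u'^{(i)},y)-f_i(u^{(i)};\mu)\Big).$$

For a mean pooling, (F1) gives $f(u';\mu')\ge\mathbb Ef_1(u',Y_1;\mu')$. Given $(X_1,Y_1)$, the rest of the process is admissible. We therefore take
$$\Lambda^{f,u}_x(u',y)=\Lambda^{f_1,(u,x_1)}_{(x_2,x_3,\dots)}\big((u',y_1),(y_2,y_3,\dots)\big).$$

For a max pooling, let $v$ attain the maximum at $(u;\mu)$. By (F1) and the support condition, $f(u';\mu')\ge f_1(u',v;\mu')$. We take $\Lambda^{f,u}_x(u',y)=\Lambda^{f_1,(u,v)}_x((u',v),y)$.

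Each step preserves the equality case. The coefficients are Borel and polynomially bounded, so all expectations exist. $\square$

### B.2 Hiding a hypercube

Fix $0<\delta\le\frac12$ and centered probability measures $\nu_{j,s}$, for $j\in[M]$ and $s=\pm1$. Define
$$\mu=\frac1{2M}\sum_{j,s}\nu_{j,s},\qquad\eta_j=\frac{\nu_{j,1}-\nu_{j,-1}}{2M},\qquad\mu_\omega=\mu+\delta\sum_j\omega_j\eta_j,$$
where $\omega$ is uniform on $\{\pm1\}^M$. For a signed measure $\zeta$, set
$$\|\zeta\|=\sup\Big\{\Big|\int g\,d\zeta\Big|:\ g\in\mathcal K,\ \int g\,d\mu\le1\Big\}.$$
Assume that $\|\nu_{j,s}\|\le B$ for all $j,s$, where $B\ge1$.

Let $\sigma_t=(J_t,S_t)$, for $t\le L$, be independent uniform labels in $[M]\times\{\pm1\}$. Starting from $m(0)=0$, define a martingale in $(-1,1)^M$, and associated signed measures, by
$$m_j(t)=m_j(t-1)+\mathbf 1_{J_t=j}\,\delta S_t\big(1-m_j(t-1)^2\big),\qquad\zeta_t=\sum_jm_j(t)\eta_j.$$

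**Proposition 2.** *Let $Z=Z(\sigma)\in[0,1]$ satisfy $Z\ge\min(1,2\delta\max_t\|\zeta_t\|)$. Suppose that $\mathbb EZ\le\epsilon\le1$, and that the increments of $\mathbb E[Z\mid\sigma_1,\dots,\sigma_t]$ have absolute value at most $\epsilon$. Then every network of pooling depth at most $L$ satisfies*
$$F(\mu)-\mathbb EF(\mu_\omega)\le2\epsilon\Gamma,\qquad\text{where }\ \Gamma:=F(\mu^{[2B]})-F(\mu)\ge0.$$

*Proof.* Given the labels, we always draw $X_t\sim\nu_{\sigma_t}$ independently. We apply Proposition 1 to the measures $\mu_\omega$ and to dilations $\mu^{[\lambda]}$ with $\lambda\ge1$. All of them satisfy the support condition.

*Step 1: a bound for every label sequence.* For $\lambda\in\mathbb R^L$, put
$$\beta(\sigma,\lambda)=F(\mu^{[2B]})-\mathbb E\big[\Lambda_X(\lambda_1X_1,\dots,\lambda_LX_L)\mid\sigma\big],\qquad a(\sigma)=\beta(\sigma,\mathbf 1).$$
Testing on $\mathcal K$ gives $\nu_{j,s}\preceq\mu^{[B]}$. Hence $\nu_{j,s}^{[\lambda_t]}\preceq\mu^{[2B]}$ for $0\le\lambda_t\le2$. By Proposition 1, the affine function $\beta(\sigma,\cdot)$ is nonnegative on $[0,2]^L$. Evaluating it at $\mathbf 1-(\lambda-\mathbf 1)/|\lambda-\mathbf 1|_\infty$ gives
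$$\beta(\sigma,\lambda)\le(1+|\lambda-\mathbf 1|_\infty)\,a(\sigma).\tag{5}$$
Also $a\ge0$, and $\mathbb Ea=\Gamma$ by the equality case of Proposition 1.

*Step 2: coupling the labels to $\omega$.* Given $\sigma$, draw the signs $\omega_j$ independently with means $m_j(L)$. Only one coordinate of $m$ moves at a time, so the following product is a martingale in $t$, and
$$\mathbb P(\omega\mid\sigma_1,\dots,\sigma_t)=\prod_j\frac{1+\omega_jm_j(t)}2.$$
In particular, $\omega$ is uniform. By Bayes' rule,
$$\mathbb P\big(\sigma_t=(j,s)\mid\omega,\sigma_1,\dots,\sigma_{t-1}\big)=\frac{1+\delta s\,(\omega_j-m_j(t-1))}{2M}.$$
Thus, given $\omega$ and the past, $X_t$ has law $\kappa_t=\mu_\omega-\delta\zeta_{t-1}$. Since $\mu_\omega\ge\mu/2$, every $g\in\mathcal K$ satisfies
$$\int g\,d\kappa_t\le(1+2\delta\|\zeta_{t-1}\|)\int g\,d\mu_\omega.$$
With $\lambda_t=1-\min(1,2\delta\|\zeta_{t-1}\|)$, it follows that $\kappa_t^{[\lambda_t]}\preceq\mu_\omega$. Given $\omega$, the process $(X_t,\lambda_tX_t)$ is therefore admissible for $\mu_\omega$. Proposition 1 and (5) give $F(\mu^{[2B]})-\mathbb EF(\mu_\omega)\le\mathbb E[(1+Z)a]$, that is,
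$$F(\mu)-\mathbb EF(\mu_\omega)\le\mathbb E[Za].\tag{6}$$

*Step 3: decoupling $Z$ from $a$.* The weights are unbounded, so $a$ might concentrate on rare sequences where $Z$ is large. To exclude this, tilt the law of $\sigma$ by the density $w=1-\frac12(Z-\mathbb EZ)\ge\frac12$.

Successive conditional expectations of $w$ have ratio at least $1-\epsilon$. Under the tilt, the law of $X_t$ given the past is thus $(1-\epsilon)\mu+\epsilon\nu$, where $\nu$ is a mixture of the $\nu_{j,s}$. Testing on $\mathcal K$ shows that this law is $\preceq\mu^{[1+\epsilon(B-1)]}$. By (F1),
$$F(\mu^{[1+\epsilon(B-1)]})\le F(\mu)+\epsilon\Gamma/2.$$
Proposition 1, with $Y=X$, now yields
$$\Gamma-\tfrac12\epsilon\Gamma\le\mathbb E[wa]=\Gamma-\tfrac12\big(\mathbb E[Za]-\Gamma\,\mathbb EZ\big).$$
Hence $\mathbb E[Za]\le2\epsilon\Gamma$, and (6) completes the proof. $\square$

## C Necessity Proof

Let $A\geq1$ be a large constant. Until we fix it at the end, $c$ and $C$ do not depend on $A$. Assume that $k$ is large in terms of $A$ and $d$, and that $L\le M/(A^2\log M)$.

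**The data.** Tile $[0,1]^d$ by $M$ cubes $Q_j$ of side $h=1/k$, with centers $p_j$. Let $c_0=\min_{[-1,1]^d}\gamma$. Fix a nonzero, smooth, even function $\psi$, supported in the open ball of radius $\frac12$, with $|\partial_1^4\psi|\le c_0$. Put
$$\psi_j(u)=\psi\Big(\frac{u-p_j}h\Big)+\psi\Big(\frac{u+p_j}h\Big),\qquad\eta_j=h^4\partial_1^4\psi_j,\qquad\gamma_j=c_0\mathbf 1_{Q_j\cup(-Q_j)},$$
$$\nu_{j,s}=\gamma-\sum_i\gamma_i+M(\gamma_j+s\eta_j).$$
The $\nu_{j,s}$ are even probability densities. They fit Appendix B.2 with $\mu=\gamma$ and the same $\eta_j$. We take $\delta=\frac12$.

If $g\in\mathcal K$ and $\int g\,d\gamma\le1$, then $g\le C$ on $[-4,4]^d$, since a convex function is at most its average over any ball centered at the point. This gives $B\le C$. It also makes $g$ $C$-Lipschitz on $[-3,3]^d$, so $\int_{[-2,2]^d}\Delta g\le C$.

Let $\rho_{\omega,t}$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$, for independent $X\sim\mu_\omega$ and $\xi\sim\gamma$. Set $T=Ah^2$. The random shape $\rho$ is:

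- with probability $\frac12$, the wide Gaussian $\gamma^{[2B]}$;
- otherwise $\rho_{\omega,t}$, with $\omega$ uniform and $t$ independently uniform on $[0,T]$.

The ratio $\rho_{\omega,t}/\gamma$ evolves under the Ornstein–Uhlenbeck semigroup, which contracts the sup norm. So the ratio lies in $[\frac12,\frac32]$, and its time derivative is bounded by $Ch^{-2}$. Since $\int|\mu_\omega-\gamma|\ge c$, Pinsker's inequality gives
$$\int_0^T\mathrm{KL}(\rho_{\omega,t}\|\gamma)\,dt\ge ch^2.\tag{7}$$

The same bounds, with $\mathrm{KL}\le\chi^2$, show that rounding $t$ to a grid of $N$ times costs at most $CA^2/N^2$ in KL. Apply (1) with $q$ the uniform mixture of the product laws of the rounded shapes and the wide Gaussian. Taking $N=\lceil A\sqrt n\rceil$ gives
$$I_n\le\log(2^MN+1)+C\le C(M+\log n).\tag{8}$$

**Step 1: applying the comparison inequality.** Let $g\in\mathcal K$ with $\int g\,d\gamma\le1$. By mollification, we may treat $g$ as smooth in the following estimates. Write $\mathsf B(p,r)$ for a ball. The quantity
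$$r^{1-d}\int_{\mathsf B(p,r)}\Delta g=\int_{S^{d-1}}\partial_r\,g(p+r\theta)\,d\theta$$
is non-decreasing in $r$, by convexity. Set $R=A\log M$, so that $Rh\le1$. Integrating by parts twice,
$$\Big|\int g\,\eta_j\Big|\le Ch^2\sum_\pm\int_{\mathsf B(\pm p_j,h)}\Delta g\le Ch^2R^{1-d}\sum_\pm\int_{\mathsf B(\pm p_j,Rh)}\Delta g.$$
Moreover, $|m_j(t)|$ is at most the number of labels with first entry $j$. Summing over $j$ gives
$$\max_t\|\zeta_t\|\le Ch^2R^{1-d}N_*,\qquad N_*:=\max_j\#\{t:|p_{J_t}-p_j|\le2Rh\}.$$

Let $Z$ be this upper bound, truncated at 1. Each count in $N_*$ is binomial with mean at most $CR^dL/M$. The exponential moment bound for a maximum gives $\mathbb EN_*\le\log M+CR^dL/M$. Changing one label changes $N_*$ by at most one. Since $d\ge2$, Proposition 2 applies with $\epsilon=Ch^2/A$, and
$$F(\gamma)-\mathbb EF(\rho_{\omega,0})\le Ch^2\Gamma/A.\tag{9}$$

**Step 2: the fluctuations have nearly vanished at time $T$.** Let $s^2=1-e^{-2T}$, which is small and comparable to $T$. By the definition of $\eta_j$,
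$$\rho_{\omega,T}-\gamma=h^4\,\partial_1^2\big(\chi*\partial_1^2\gamma^{[s]}\big),$$
for a function $\chi$ bounded by $C$ and supported in $[-1,1]^d$. Since $|\partial_1^2\gamma^{[s]}|\le Cs^{-2}\gamma^{[2s]}$, a Gaussian tail bound gives $|\chi*\partial_1^2\gamma^{[s]}|\le Cs^{-2}\gamma$.

With $\theta=Ch^2/A\le1$, every smooth Lipschitz convex $g$ therefore satisfies
$$\int g\,d\rho_{\omega,T}\le\int(g+\theta\Delta g)\,d\gamma=\int(g+\theta\,u\cdot\nabla g)\,d\gamma\le\int g\,d\gamma^{[1+\theta]}.$$
By (F2) and (F1), $F(\rho_{\omega,T})\le F(\gamma)+\theta\Gamma$. Combining this with (9),
$$\mathbb E\big[F(\rho_{\omega,T})-F(\rho_{\omega,0})\big]\le Ch^2\Gamma/A.\tag{10}$$

**Step 3: from potentials to likelihoods.** For $\lambda>0$, put $\Psi=\Phi_n-|x|^2/(2\lambda)$. The inequality $\log\det(I+H)\le\operatorname{tr}H$ gives
$$\log\frac{q_n}{\gamma^{[\lambda]}}\le\lambda\Delta\Psi-\frac{x\cdot\nabla\Psi}{\lambda}-\frac12|\nabla\Psi|^2.\tag{11}$$
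For $\lambda=1$, the first two terms are the Ornstein–Uhlenbeck generator applied to $\Psi$. Their expectation under $\rho_{\omega,t}^{\otimes n}$ is thus the time derivative of the expectation of $\Psi$.

Each $\eta_j$ annihilates quadratic polynomials, so the second moment of $\rho_{\omega,t}$ is constant in $t$. Integrate (11) over $[0,T]$ and use (F3), (7) and (10). As $n\to\infty$,
$$\frac1n\mathbb E_{\omega,t}\,\mathrm{KL}(\rho_{\omega,t}^{\otimes n}\|q_n)\ge\frac cA-\frac{C\Gamma}{A^2}-o(1).\tag{12}$$

**Step 4: the wide Gaussian controls $\Gamma$.** Now take $\lambda=2B$, let $x\sim\gamma^{[\lambda]}$ on $\mathbb R^{nd}$, and set $K_n=\frac1n\mathrm{KL}(\gamma^{[\lambda]}\|q_n)$. The first two terms in (11) cancel in expectation, so $\mathbb E|\nabla\Psi|^2\le2nK_n$. Convexity gives $\Phi_n(x)-\Phi_n(x/\lambda)\le|x|\,|\nabla\Phi_n(x)|$. By Cauchy–Schwarz and (F3),
$$\Gamma\le C(1+\sqrt{K_n})+o(1).$$
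Together with (12), this yields
$$\frac2n\,\mathbb E\,\mathrm{KL}(\rho^{\otimes n}\|q_n)\ge K_n+\frac cA-\frac{C(1+\sqrt{K_n})}{A^2}-o(1)\ge\frac cA-\frac{C'}{A^2}-o(1).$$
Fix $A$, depending only on $d$, so that $c/A-C'/A^2>0$. The theorem follows from (1) and (8). $\square$

## D Approximation Rate Proof

### D.1 Upper bound

For $S\subseteq[L]$, let $\nu_S$ be the empirical measure of $(y_j)_{j\in S}$. We claim that
$$\frac1L\sum_{k=1}^L\ \operatorname*{avg}_{|S|=k}\mathrm{MC}(\mu,\nu_S)\le V_y(\mu)\le\mathrm{MC}(\mu,\nu_{[L]}).\tag{13}$$
For the right inequality, run the optimal policy in (4) on $L$ independent arrivals. Each index is used exactly once, so the pair matched at a uniformly random time couples $\mu$ with $\nu_{[L]}$. For the left inequality, choose $j$ according to an optimal coupling of $\mu$ and $\nu_S$. This gives
$$V_{y,S}(\mu)\ge\frac1L\mathrm{MC}(\mu,\nu_S)+\operatorname*{avg}_{j\in S}V_{y,S\setminus\{j\}}(\mu),$$
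and iteration proves the claim.

**Proposition 3.** *For any clouds $x,z$ of $n$ points in the unit ball, there are $y_1,\dots,y_L$ in that ball such that $V_y(\mu')\le\mathrm{MC}(\mu',\mu_z)$ for every $\mu'$, and $V_y(\mu_x)\ge\mathrm{MC}(\mu_x,\mu_z)-Cr_d(L)$.*

*Proof.* Order $z$ so that $m_*:=\mathrm{MC}(\mu_x,\mu_z)=\frac1n\sum_ix_i\cdot z_i$. Put $u_i=x_i+z_i$, and draw $v_1,\dots,v_L$ independently from $\mu_u$. Let $\pi_S$ be an optimal coupling of the uniform laws on $[n]$ and $S$ for the cost $|u_i-v_j|^2$, and let $w_S$ be its cost.

Set $y_j=\mathbb E[z_I\mid J=j]$ for $(I,J)\sim\pi_{[L]}$. Any coupling of $\mu'$ with $y_J$ extends to a coupling with $z_I$ having the same correlation. With (13), this proves the first assertion.

Next, draw a uniform $k$-subset $S$, then $(I',J)\sim\pi_S$, and finally $I\sim\pi_{[L]}(\cdot\mid J)$ using fresh randomness. Then
$$\operatorname*{avg}_{|S|=k}\mathrm{MC}(\mu_x,\nu_S)\ge\mathbb E[x_{I'}\cdot y_J]=\mathbb E[x_{I'}\cdot z_I].$$
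Both $I$ and $I'$ are uniform, so $\mathbb E[x_I\cdot z_{I'}]\le m_*$. Therefore
$$m_*-\mathbb E[x_{I'}\cdot z_I]\le\mathbb E\big[(x_I-x_{I'})\cdot(z_I-z_{I'})\big]\le\tfrac14\mathbb E|u_I-u_{I'}|^2\le\tfrac12\Big(w_{[L]}+\operatorname*{avg}_{|S|=k}w_S\Big).$$
Average over $k$ and $v$. By (2) and (13), the mean of $m_*-V_y(\mu_x)$ is at most $\frac CL\sum_k(r_d(L)+r_d(k))\le Cr_d(L)$. Some choice of $v$ attains this bound. $\square$

Let $\mathcal Y$ be a finite $1/L$-net of the unit ball. Given $G\in\mathcal G_n$, define
$$F(\mu)=\max_{y\in\mathcal Y^L}\{V_y(\mu)-b_y\},\qquad b_y=\max_{|x_1'|,\dots,|x_n'|\le1}\{V_y(\mu_{x'})-G(x')\}.$$
By construction, $F(\mu_x)\le G(x)$ on the domain.

Fix $x$ and a subgradient $z/n$ of $G$ at $x$, so that $|z_i|\le1$. Applying the subgradient inequality to every permutation of $x'$ gives
$$\mathrm{MC}(\mu_{x'},\mu_z)-G(x')\le\mathrm{MC}(\mu_x,\mu_z)-G(x).$$
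Take $y$ from Proposition 3 and round it to $\mathcal Y^L$. This changes $V_y$ by at most $1/L$ on the domain. Then $b_y\le\mathrm{MC}(\mu_x,\mu_z)-G(x)+1/L$, and hence $F(\mu_x)\ge G(x)-Cr_d(L)$. $\square$

### D.2 Lower bound

Let $A\ge2$ be a large integer depending only on $d$. Choose
$$(M,\delta)=\big(1,\,1/\lceil A\sqrt L\rceil\big)\ \text{ if }d\le4,\qquad(M,\delta)=\big(A^2L,\,\tfrac12\big)\ \text{ if }d\ge5.$$
In both cases $\delta\sqrt{L/M}\le1/A$. Let $h=1/\lceil(2M)^{1/d}\rceil$, and pick $2M$ distinct points $p_{j,s}$ of the grid $\{h,2h,\dots,1\}^d$.

**The clouds.** Assume $n\ge\max(8M/\delta,2^{d+1})$. Choose a multiple $q$ of $1/\delta$ with $n/4\le4Mq\le n/2$. The base cloud has $q$ points at each $\pm p_{j,s}$, has $\lfloor n/2^{d+1}\rfloor$ points at each vertex of $[-2,2]^d$, and has its remaining points at $0$. Let $\mu$ be its empirical measure.

Obtain $\nu_{j,s}$ from $\mu$ by moving all $4Mq$ grid points to $\pm p_{j,s}$, half to each. This fits Appendix B.2. Each $\mu_\omega$ is again an $n$-point measure, with multiplicities $q(1\pm\delta)$ on the grid.

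If $g\in\mathcal K$ and $\int g\,d\mu\le1$, then $g\le C$ at the vertices of $[-2,2]^d$. Hence $g$ is bounded by $C$ and is $C$-Lipschitz on $[-1,1]^d$. In particular, $B\le C$ and $\|\eta_j\|\le C/M$. We take $Z=\min(1,2\delta\max_t\|\zeta_t\|)$.

**The mean of $Z$.** For $a\in\mathbb R^M$ and independent uniform signs $\xi_j$, we claim that
$$\Big(\mathbb E\Big\|\sum_j\xi_ja_j\eta_j\Big\|^2\Big)^{1/2}\le Ch^2M^{-1/2}|a|.\tag{14}$$
This is immediate when $M=1$, so suppose $d\ge5$. Uniformly bounded, uniformly Lipschitz convex functions on a cube have sup-norm metric entropy at most $C\tau^{-d/2}$ at scale $\tau$ (Bronshtein, 1976). Each $\eta_j$ has total variation at most $1/M$. Dudley's chaining bound, stopped at scale $\tau$, bounds the first moment by
$$C|a|\Big(\frac{\tau}{\sqrt M}+\frac1M\int_\tau^\infty t^{-d/4}\,dt\Big).$$
Take $\tau=M^{-2/d}$. Kahane's inequality bounds the $L^2$ norm of a Rademacher sum by a constant times its $L^1$ norm (Ledoux & Talagrand, 1991), which proves (14).

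Flipping $S_t$ at all times with $J_t=j$ negates $m_j$ and fixes the other coordinates. So the law of $m(L)$ is invariant under coordinate sign changes. Also $\mathbb E|m(L)|^2\le\delta^2L$. Doob's inequality and (14) give
$$\mathbb EZ\le C\delta^2h^2\sqrt{L/M}\le C\delta h^2/A.$$

**The increments of $Z$.** Compare two values of $\sigma_t$, followed by the same random labels. The resulting processes $m,m'$ differ in at most two coordinates, initially by at most $2\delta$ in each.

At a later visit to $j$ with sign $S$, the difference $m_j-m_j'$ is multiplied by $1-\delta S(m_j+m_j')$. It is thus a martingale whose second moment grows by a factor of at most $1+4\delta^2/M$ per step. Since $\delta^2L/M\le1$, Doob's inequality gives $\mathbb E\max_t|m_j(t)-m_j'(t)|\le C\delta$.

The increments in Proposition 2 are therefore at most $C\delta^2/M$. In both cases $M^{-1/2}\le Ch^2$, so this is at most $C\delta h^2/A$. Proposition 2 applies with $\epsilon=C\delta h^2/A\le1$.

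**The target.** Let $G(x)=\mathrm{MC}(\mu_x,\mu)$. It is a maximum of linear functions, and $G/(2\sqrt d)\in\mathcal G_n$. Any coupling of $\mu_\omega$ with $\mu$ moves mass at least $\delta/8$ over a distance of at least $h$. Since $\mathbb E\mu_\omega=\mu$,
$$\mathrm{MC}(\mu,\mu)-\mathbb E\,\mathrm{MC}(\mu_\omega,\mu)=\tfrac12\mathbb E\,W_2^2(\mu_\omega,\mu)\ge\delta h^2/16.$$

Suppose $|F(\mu_x)-G(x)|\le e$ for all clouds in $[-4B,4B]^d$. Then $\Gamma\le C+2e$, and Proposition 2 gives
$$\delta h^2/16-2e\le2\epsilon(C+2e).$$
For $A$ large enough, this forces $e\ge\delta h^2/192$. With $A$ now fixed, $\delta h^2\ge cL^{-\min(1/2,\,2/d)}$, and our assumption on $n$ follows from $n\ge CL$. Rescaling the inputs to the unit ball and the target into $\mathcal G_n$ changes only the constant. $\square$
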